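# An Optimal Perturbation Rate for Dependence Maximization Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a perturbation bound for kernel k-means that needs no eigengap and vanishes with the perturbation. For centered kernel matrices of trace at most $T$, we construct a randomized clustering rule whose expected dependence is within a prescribed $\tau\le T$ of the maximum. If the rule is run with the same seed before and after a perturbation $\Delta$, the expected distance between the two clusterings is $O(\sqrt T\,\|\Delta\|_F/\tau^{3/2})$ for a fixed number of clusters, uniformly in the sample size and the cluster sizes. For small $\tau/T$, no rule attains a better worst-case order, and deterministic rules can be forced to jump by a constant under arbitrarily small perturbations. The upper bound extends to the operator norm, at the cost of a logarithmic factor, and has an analogue for structured label kernels. The rule is not claimed to be computationally efficient.

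## 1 Introduction

Given a kernel matrix on $m$ observations, dependence maximization clustering looks for the labeling that maximizes the Hilbert-Schmidt Independence Criterion (HSIC) between data and labels (Song et al., 2007). Kernel k-means is the basic example. The matrix is often noisy, or replaced by a low rank approximation, so one would like to know how far the clustering moves when the matrix does.

One answer is spectral. Meilă (2006; 2019) showed that clusterings close in value to the spectral relaxation are close to each other. Song et al. (2007, Theorem 1) allowed a perturbation of any size, and bounded the distance $\epsilon$ between the old and new clusterings by
$$\epsilon\le 2\big(\sqrt\delta+\sqrt{\tilde\delta}+\sqrt\gamma\big)^2. \tag{1}$$
Each term is a loss of dependence divided by an eigengap. Hence (1) says nothing when the eigengap is small. It also has a floor, since $\delta$ and $\tilde\delta$ remain when the perturbation is zero. Later work certifies closeness by convex relaxation (Meilă, 2018; Meilă & Zhang, 2021) or from a geometric margin (Li & Cao, 2026). These guarantees cover all good clusterings at once, so they apply only when the good clusterings resemble each other.

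A second answer is to choose among the good clusterings with care. Deterministic choices face obstructions (Moore & Ackerman, 2016), but randomization helps. Peng & Yoshida (2020) and Yoshida & Ito (2022) bound the effect of randomly deleting edges or points. Ahmadian et al. (2024) seek stable assignments under multiplicative changes of a metric. Closest in method are Lipschitz continuous algorithms for graph problems (Kumabe & Yoshida, 2023; Liu et al., 2024), from which we borrow the plan of regularizing a relaxation and rounding it stably.

We ask how stable a nearly optimal clustering can be under additive perturbations of an arbitrary kernel matrix of bounded trace. We keep the objective and the distance of (1), and remove both the eigengap and the floor. In return we allow a slack $\tau$ in the expected dependence and a shared random seed. We show that both concessions are necessary for a bound uniform in $m$, and that for a fixed number of clusters the resulting rate $\tau^{-3/2}$ is optimal as $\tau\to0$. To our knowledge, neither the upper nor the lower bound was known.

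## 2 Measure of Stability

Let $m\ge c\ge2$ and $H=I-\mathbf 1\mathbf 1^\top/m$. We consider the centered kernel matrices
$$\mathcal K_T=\{K\in\mathbb R^{m\times m}: K\succeq0,\ K\mathbf 1=0,\ \operatorname{tr}K\le T\}.$$
For matrices, $\|\cdot\|_q$ is the Schatten norm, so $\|\cdot\|_2=\|\cdot\|_F$ and $\|\cdot\|_\infty$ is the operator norm. For vectors, $|\cdot|$ is the $\ell_1$ norm and $\|\cdot\|$ is the Euclidean norm.

A *clustering* is a partition into exactly $c$ nonempty clusters $C_a$. Its normalized partition matrix $P$ has columns $\mathbf 1_{C_a}/\sqrt{|C_a|}$, and its label kernel matrix is the projector $L=PP^\top$. The dependence is $\mathcal D_K(P)=\operatorname{tr}(KL)$, with maximum $\mathcal D_K^*$. The k-means cost equals $\operatorname{tr}K-\mathcal D_K(P)$. As in (1), two clusterings are compared by
$$\epsilon=\|L-\tilde L\|_F^2\le 2c .$$

A *rule* maps a matrix $K\in\mathcal K_T$ and a random seed to a clustering $P$. It has *slack* $\tau$ if
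$$\mathbb E\,\mathcal D_K(P)\ge\mathcal D_K^*-\tau\qquad\text{for all }K\in\mathcal K_T .$$
We run it on $K$ and on $\tilde K=K-\Delta$ with the same seed, and study $\mathbb E\,\epsilon$. Neither run sees the other's input. Tildes mark the second run.

We also need *soft partitions*. These are nonnegative $m\times c$ matrices $Z$ with unit row sums and columns $z_a$. For these we set
$$\mathcal D_K(Z)=\sum_a f(z_a),\qquad f(z)=\frac{z^\top Kz}{|z|}=\sup_u\big(2u^\top Kz-|z|\,u^\top Ku\big), \tag{2}$$
with $f(0)=0$. This extends the dependence, and the last expression shows that it is convex.

## 3 Clustering via Regularized HSIC

We now construct the rule, scaling so that $T=1$. It has an integer resolution $s$ and an exponent $q\in[2,\infty)$. We write $q'=q/(q-1)$.

**Shared sampling.** To *draw* from a distribution $p$ on a finite set, take independent unit exponential variables $E_\iota$ from the seed and return the $\iota$ that minimizes $E_\iota/p_\iota$. This is a form of correlated sampling (Kleinberg & Tardos, 2002; Holenstein, 2007), and the following property is standard.

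**Lemma 1** *The draw has law $p$. Draws from $p$ and $\tilde p$ with the same seed differ with probability at most $|p-\tilde p|$.*

**Regularized dependence.** The central step takes three inputs besides $K$:

- a $c\times c$ label kernel $A\succeq0$ with diagonal entries at most 1;
- nonempty compact convex sets $\mathcal Y_n\subset[0,1]^{m\times c}$, indexed by a nonempty set $\mathcal N$ with $|\mathcal N|\le e^{cs}$, on which $\|Y\|_F^2\le c$ and $\operatorname{tr}(YAY^\top)\le c$;
- continuous convex functions $\psi_n:\mathcal Y_n\to[0,c]$.

A *candidate* is a pair $\iota=(n,\sigma)$ with $n\in\mathcal N$ and $\sigma\in\{\pm1\}^{m\times c\times s}$. It defines a matrix $W_\iota$ with entries $s^{-1}\sum_l\sigma_{ial}$. A *plan* $\pi$ consists of a distribution $p$ on candidates and a matrix $Y_\iota\in\mathcal Y_n$ for each candidate. With $p^0$ the uniform distribution, define
$$M(\pi)=\sum_\iota p_\iota\big(Y_\iota AW_\iota^\top+W_\iota AY_\iota^\top-W_\iota AW_\iota^\top\big)+\frac{\operatorname{tr}A}{s}I,$$
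$$R(\pi)=\frac1{s^2}\mathrm{KL}(p\,\|\,p^0)+\frac1{cs}\|M(\pi)\|_{q'}^2+\frac1s\sum_\iota p_\iota\psi_n(Y_\iota). \tag{3}$$
The procedure SELECT fixes a plan maximizing $\operatorname{tr}(KM(\pi))-R(\pi)$, which exists by compactness. It draws $\iota=(n,\sigma)$ from $p$ and returns $n$ and $Y=Y_\iota$.

Describing a centroid by a short random average is an old device (Inaba et al., 1994). The entropy penalty on its own gives the exponential mechanism (McSherry & Talwar, 2007), whose Lipschitz constant at a given accuracy grows with the entropy of the candidates (Epasto et al., 2020). The penalty on $M$ reduces this growth to a square root.

**Lemma 2** *Let $K,\tilde K\in\mathcal K_1$, and put*
$$\Gamma=\sqrt{qc}\,s^{3/2}\|\Delta\|_q,\qquad G_n(Y,\tilde Y)=\psi_n(Y)+\psi_n(\tilde Y)-2\psi_n\big(\tfrac{Y+\tilde Y}2\big).$$

*(a) The output of SELECT satisfies $\mathbb E\operatorname{tr}(KYAY^\top)\ge\max_{n}\max_{X\in\mathcal Y_n}\operatorname{tr}(KXAX^\top)-8c/s$.*

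*(b) The two runs satisfy $\Pr[\iota\ne\tilde\iota]\le\Gamma$ and $\mathbb E[\mathbf 1_{\iota=\tilde\iota}\,G_n(Y,\tilde Y)]\le\Gamma^2/(8s)$.*

**Cluster sizes.** For k-means, $n$ lists the cluster sizes. To keep $|\mathcal N|$ independent of $m$, we discard sizes at which no cluster captures much dependence. For integers $0\le j\le\log_2m$, let
$$h_j=\max\{f(\mathbf 1_S):2^j\le|S|<2^{j+1}\},\qquad \phi_j=\tfrac\pi2\min\{1,(sh_j-1)_+\}.$$
Let $\nu_K$ be the law of a set $\mathcal J$ that contains each $j$ independently with probability $\sin^2\phi_j$. Call $j$ *admissible* if $j\in\mathcal J$ or $2^{j+1}>m/s^2$, and set
$$\mathcal G=\{0\}\cup\{2^j(1+i/s^2): j\text{ admissible},\ i=0,\dots,s^2-1\},$$
$$\mathcal N=\Big\{n:\ n_1\le\dots\le n_c,\ \ \textstyle\sum_an_a=m,\ \ n_a\in\mathcal G\text{ for }a<c\Big\}.$$
Note that $n_c\ge m/c$, and that every nonzero $n_a$ is at least 1.

Let $\mathcal Y_n$ consist of the matrices with columns $z_a/\sqrt{n_a}$, where $Z$ is a soft partition with $|z_a|=n_a$. Take
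$$A=I,\qquad \psi_n(Y)=\sum_{a<c}\frac1{n_a}\sum_iz_{ia}^{3/2}. \tag{4}$$
Columns and summands with $n_a=0$ are read as zero throughout. With these choices, $\operatorname{tr}(KYY^\top)=\mathcal D_K(Z)$.

---

**Algorithm 1** Stable dependence maximization

**Input:** $K\in\mathcal K_1$, the number of clusters $c$, a resolution $s\ge20c$, an exponent $q$, and a seed with independent parts for steps 1, 2 and 5.

**Output:** A clustering $P$.

1. Draw $\mathcal J$ from $\nu_K$, by a single draw over all subsets.
2. Run SELECT with (4) to obtain sizes $n$ and a soft partition $Z$.
3. Set $t_a=(z_a-s^{-2}\mathbf 1)_+$ for $a<c$, and $t_c=\mathbf 1-\sum_{a<c}t_a$.
4. With $\omega=c^2/s^2$, set $z_a'=\frac{n_a}m\mathbf 1+(1-\omega)Ht_a$ for all $a$.
5. Take independent uniform $V_i\in(0,1]$. Put $i$ in $C_a$ if $\sum_{b<a}z'_{ib}<V_i\le\sum_{b\le a}z'_{ib}$.
6. Turn the points $1,2,\dots$ into singletons, one at a time, until there are $c$ nonempty clusters.

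---

Steps 3 and 4 spread very small memberships uniformly. Without them, a small cluster could be drawn from a diffuse membership vector that the penalty controls poorly.

## 4 Relation to Spectral Bounds

We first recall the quantities in (1). Let $\mathcal D^\circ$ be the sum of the $c-1$ largest eigenvalues of $K$, and let $g=\lambda_{c-1}-\lambda_c>0$. Let $\tilde U$ hold the leading $c-1$ eigenvectors of $\tilde K$. Then
$$\delta=\frac{\mathcal D^\circ-\mathcal D_K(P)}g,\qquad \gamma=\frac{\mathcal D^\circ-\operatorname{tr}(K\tilde U\tilde U^\top)}g,$$
and $\tilde\delta$ is the analogue of $\delta$ for $\tilde K$ and $\tilde P$.

The floor in (1) cannot be removed from a statement about all maximizers. Take $c=2$ and the linear kernel, with $n$ points at each of $\pm1$ and $h$ points at $0$. By convexity of (2), some maximizer keeps coincident points together. Attaching the middle group to either side is therefore optimal. Both choices have $\delta=h/(2n+2h)$, and their distance is
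$$\epsilon=2-\frac{2n^2}{(n+h)^2}=8\delta(1-\delta).$$
Here $\Delta=0$ and (1) gives $8\delta$. A bound that vanishes with $\Delta$ must therefore specify how the clustering is chosen.

Specifying the choice does not forfeit (1). Let $\delta_*$ and $\tilde\delta_*$ be the values for exact maximizers. By (1) and Minkowski's inequality, every rule with slack $\tau$ satisfies
$$\mathbb E\,\epsilon\le2\Big(\sqrt{\delta_*+\tau/g}+\sqrt{\tilde\delta_*+\tau/\tilde g}+\sqrt\gamma\Big)^2$$
when both gaps are positive. Our rule obeys the smaller of this bound and the next one.

## 5 Stability under Perturbation

We can now state the main result. All proofs are in the appendices.

**Theorem 1** *Let $m\ge c\ge2$, $0<\tau\le T$ and $q\in[2,\infty]$, and put $\ell=\min\{q,\log(21cT/\tau)\}$. There is a rule with slack $\tau$ such that, for all $K,\tilde K\in\mathcal K_T$,*
$$\mathbb E\,\epsilon\ \le\ 10^5\,c^{9/2}\,\frac{\sqrt{\ell\,T}}{\tau^{3/2}}\,\|\Delta\|_q. \tag{5}$$

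The bound contains no eigengap, margin, sample size, dimension or minimum cluster size. For a kernel bounded by 1 we may take $T=m$ and $\tau=\alpha m$, so that the expected k-means cost per point is within $\alpha$ of the optimum. For fixed $c$, the case $q=2$ then bounds $\mathbb E\,\epsilon$ by $O(\alpha^{-3/2})$ times the root mean square change of the kernel entries.

We have not optimized the numerical constant or the power of $c$. For fixed finite $q$, the rest of (5) cannot be improved.

**Theorem 2** *There are absolute constants $C_0,b>0$ with the following property. If $c\ge2$, $\tau>0$ and $T\ge C_0c^2\tau$, then there is a sample size $m$ such that, for every rule with slack $\tau$ and every $\xi>0$, some $K,\tilde K\in\mathcal K_T$ satisfy*
$$\Delta\succeq0,\qquad\operatorname{rank}\Delta=1,\qquad\operatorname{tr}\Delta\le\xi,\qquad \mathbb E\,\epsilon\ge b\min\Big\{1,\frac{\sqrt T}{\tau^{3/2}}\,\xi\Big\}.$$
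*If the rule is deterministic, the last inequality can be replaced by $\epsilon\ge b$.*

All Schatten norms agree on matrices of rank one. For fixed $c$ and $T\ge C_0c^2\tau$, the best Lipschitz constant valid for all $m$ is thus $\Theta(\sqrt T/\tau^{3/2})$, in both the Frobenius and the trace norm. In the operator norm it is determined up to a factor $O(\sqrt{\log(T/\tau)})$. An exact maximizer has slack $\tau$ for every $\tau>0$. It therefore admits no vanishing bound uniform in $m$, however ties are broken.

**Kernel matrix approximation.** An incomplete Cholesky factorization has $0\preceq\tilde K\preceq K$, so $\|\Delta\|_F\le\xi=\operatorname{tr}\Delta$. Song et al. (2007) suggest setting $\xi$ by the eigengap. By Theorem 1, for fixed $c$, a tolerance of order $\eta\tau^{3/2}/\sqrt T$ gives $\mathbb E\,\epsilon\le\eta$ on every $K\in\mathcal K_T$.

Similarly, keeping the leading $N$ eigenvectors gives $\|\Delta\|_\infty\le T/N$. With $\tau=\alpha T$, a rank of order $\eta^{-1}\alpha^{-3/2}\sqrt{\log(2/\alpha)}$ therefore suffices, whatever the sample size.

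**Structured label kernels.** The bound (1) concerns k-means. Song et al. also cluster into hierarchies, chains and rings by maximizing $\operatorname{tr}(K\Pi A\Pi^\top)$ over $\Pi\in\{0,1\}^{m\times c}$ with $\Pi\mathbf 1=\mathbf 1$, where labels may go unused. Lemma 2 covers this problem as well.

**Theorem 3** *Let $A\succeq0$ be $c\times c$ with diagonal entries at most 1, let $0<\tau\le T$, and let $q\in[2,\infty)$. There is a randomized map $K\mapsto\Pi$ on $\mathcal K_T$ for which $\mathbb E\,m^{-1}\operatorname{tr}(K\Pi A\Pi^\top)$ is within $\tau$ of the maximum. Under a shared seed, the expected fraction of points labeled differently for $K,\tilde K\in\mathcal K_T$ is at most*
$$41\,c^2\,\frac{\sqrt{qT}}{\tau^{3/2}}\,\|\Delta\|_q .$$

No permutation of the labels is involved, so the position of a point in the hierarchy or ring is stable too.

## 6 Conclusion

We have shown that a randomized near-maximizer of the dependence can be Lipschitz in the kernel matrix, assuming only a bound on the trace. For a fixed number of clusters and small slack, we determined the optimal order of the Lipschitz constant in the Frobenius and trace norms. Algorithm 1 involves exponentially many candidates, and we leave open whether a polynomial time rule attains the same rate for fixed $c$ and $T/\tau$. The best power of $c$ and the need for the logarithm in the operator norm also remain open.

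## A Proofs of the Lemmas

**Proof of Lemma 1.** The variables $E_\iota/p_\iota$ are independent exponentials with rates $p_\iota$, so the minimizer has law $p$. If $p_\iota,\tilde p_\iota>0$, both draws equal $\iota$ with probability
$$\Big(\sum_j\max\{p_j/p_\iota,\ \tilde p_j/\tilde p_\iota\}\Big)^{-1}\ge\frac{\min\{p_\iota,\tilde p_\iota\}}{\sum_j\max\{p_j,\tilde p_j\}}.$$
With $v=|p-\tilde p|/2$, the sum over $\iota$ is at least $(1-v)/(1+v)\ge1-2v$. ∎

**Proof of Lemma 2(a).** The summand of $M$ equals $YAY^\top-(Y-W)A(Y-W)^\top$. Since $\operatorname{tr}A\le c$ and $\operatorname{tr}K\le1$, every plan satisfies
$$\operatorname{tr}(KM(\pi))\le\sum_\iota p_\iota\operatorname{tr}(KY_\iota AY_\iota^\top)+c/s. \tag{6}$$

Fix $n$ and $X\in\mathcal Y_n$. Consider the plan that always uses $n$ and $X$, with independent signs $\sigma_{ial}$ of mean $X_{ia}$. A sign of mean $x$ has relative entropy at most $x^2$ with respect to a fair sign. Hence
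$$\mathrm{KL}(p\,\|\,p^0)\le\log|\mathcal N|+s\|X\|_F^2\le2cs .$$
The entries of $W$ are independent, with means $X_{ia}$ and variances $(1-X_{ia}^2)/s$. Therefore
$$M=XAX^\top+s^{-1}\operatorname{diag}_i\Big(\sum_aA_{aa}X_{ia}^2\Big).$$
This matrix dominates $XAX^\top$ and has $\|M\|_{q'}\le\operatorname{tr}M\le2c$. So this plan has $R\le(2c+4c+c)/s$.

Since $R\ge0$, the maximizing plan has $\operatorname{tr}(KM)\ge\operatorname{tr}(KXAX^\top)-7c/s$. Now apply (6). ∎

**Proof of Lemma 2(b).** Let $\pi,\tilde\pi$ be the two maximizers, with matrices $M,\tilde M$. Define a plan $\bar\pi$ by
$$\bar p=\frac{p+\tilde p}2,\qquad\bar Y_\iota=\frac{p_\iota Y_\iota+\tilde p_\iota\tilde Y_\iota}{p_\iota+\tilde p_\iota},$$
with $\bar Y_\iota$ arbitrary if $\bar p_\iota=0$. Then $M(\bar\pi)=(M+\tilde M)/2$. Compare each maximizer with $\bar\pi$ and add the two inequalities. With $x=\|M-\tilde M\|_{q'}$, this gives
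$$R(\pi)+R(\tilde\pi)-2R(\bar\pi)\le\tfrac12\operatorname{tr}\big(\Delta(M-\tilde M)\big)\le\tfrac12\|\Delta\|_q\,x. \tag{7}$$
We bound from below the contribution of each term of (3) to the left side.

The entropy contributes $s^{-2}\big(\mathrm{KL}(p\|\bar p)+\mathrm{KL}(\tilde p\|\bar p)\big)$. By Pinsker's inequality this is at least $|p-\tilde p|^2/(4s^2)$.

For the norm we use the inequality of Ball et al. (1994): for $1<q'\le2$,
$$\|B+C\|_{q'}^2+\|B-C\|_{q'}^2\ge2\|B\|_{q'}^2+2(q'-1)\|C\|_{q'}^2 .$$
As $q'-1\ge1/q$, the norm contributes at least $x^2/(2qcs)$.

For the last term, suppose $p_\iota\ge\tilde p_\iota$; the other case is symmetric. Convexity gives
$$(p_\iota+\tilde p_\iota)\psi_n(\bar Y_\iota)\le(p_\iota-\tilde p_\iota)\psi_n(Y_\iota)+2\tilde p_\iota\psi_n\big(\tfrac{Y_\iota+\tilde Y_\iota}2\big).$$
So this term contributes at least $\Sigma/s$, where $\Sigma=\sum_\iota\min\{p_\iota,\tilde p_\iota\}\,G_n(Y_\iota,\tilde Y_\iota)\ge0$.

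Substituting in (7) and maximizing over $x$,
$$\frac{|p-\tilde p|^2}{4s^2}+\frac\Sigma s\le\frac{\|\Delta\|_q\,x}2-\frac{x^2}{2qcs}\le\frac{qcs\|\Delta\|_q^2}8=\frac{\Gamma^2}{8s^2}.$$
Lemma 1 gives the first claim. The second follows because both runs draw a given $\iota$ with probability at most $\min\{p_\iota,\tilde p_\iota\}$. ∎

## B Proof of Theorem 1

Dividing $K$, $\tilde K$ and $\tau$ by $T$, we may assume $T=1$. Let $s=\lceil20c/\tau\rceil$, so that $40\le s\le21c/\tau$. We first show that, for finite $q$, Algorithm 1 satisfies
$$\mathbb E\,\mathcal D_K(P)\ge\mathcal D_K^*-19c/s,\qquad\mathbb E\,\epsilon\le160\,c^{5/2}\,\Gamma. \tag{8}$$

### B.1 Choice of Sizes

Let $x_j$ be the unit-norm indicator of a set attaining $h_j$. For $i\ne j$ we have $0\le\langle x_i,x_j\rangle\le2^{(1-|i-j|)/2}$. The Gram matrix of the $x_j$ thus has row sums at most $1+2/(1-2^{-1/2})<8$. It follows that $\sum_jx_jx_j^\top\preceq8I$, and so $\sum_jh_j\le8$.

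Consequently at most $8s$ of the $\phi_j$ are nonzero, and
$$|\mathcal G|\le1+s^2(8s+2\log_2s+2)\le e^s .$$
Also $(0,\dots,0,m)\in\mathcal N$, and the columns of each $Y\in\mathcal Y_n$ have norm at most 1. Lemma 2 therefore applies.

The Hellinger affinity of $\nu_K$ and $\nu_{\tilde K}$ is $\prod_j\cos(\phi_j-\tilde\phi_j)$. By Cauchy-Schwarz,
$$|\nu_K-\nu_{\tilde K}|\le2\Big(1-\prod_j\cos^2(\phi_j-\tilde\phi_j)\Big)^{1/2}\le2\Big(\sum_j(\phi_j-\tilde\phi_j)^2\Big)^{1/2}.$$
At most $16s$ terms are nonzero, and $|h_j-\tilde h_j|\le\|\Delta\|_\infty$. Lemma 1 now gives
$$\Pr[\mathcal J\ne\tilde{\mathcal J}]\le4\pi s^{3/2}\|\Delta\|_\infty\le7\Gamma. \tag{9}$$

### B.2 Loss of Dependence

**Steps 1 and 2.** Fix $\mathcal J$ and an optimal clustering $C_1^*,\dots,C_c^*$ in which $C_c^*$ is largest. For $a<c$, let $j$ satisfy $2^j\le|C_a^*|<2^{j+1}$.

- If $j$ is admissible, let $n_a$ be the largest element of $\mathcal G$ not exceeding $|C_a^*|$. Then $n_a\ge(1-s^{-2})|C_a^*|$.
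- Otherwise let $n_a=0$. Then $f(\mathbf 1_{C_a^*})\le h_j<2/s$ and $|C_a^*|\le m/s^2$.

Put $z_a=(n_a/|C_a^*|)\mathbf 1_{C_a^*}$. In both cases $f(z_a)\ge f(\mathbf 1_{C_a^*})-2/s$ and $|C_a^*|-n_a\le m/s^2$.

Let $z_c=\mathbf 1-\sum_{a<c}z_a$ and $n_c=|z_c|$. After sorting the first $c-1$ labels, we have $n\in\mathcal N$. Moreover $n_c-|C_c^*|\le cm/s^2\le c^2n_c/s^2$. The vectors $x=\mathbf 1_{C_c^*}/\sqrt{|C_c^*|}$ and $y=z_c/\sqrt{n_c}$ have norm at most 1, and
$$\langle x,y\rangle=\sqrt{|C_c^*|/n_c}\ge1-c^2/s^2 .$$
Hence $|x^\top Kx-y^\top Ky|\le2\|x-y\|\le3c/s$.

This soft partition therefore loses at most $5c/s$. By Lemma 2(a), the output $Z$ of step 2 satisfies $\mathbb E\,\mathcal D_K(Z)\ge\mathcal D_K^*-13c/s$.

**Steps 3 and 4.** The matrix $Z'$ has unit row sums and column sums $n_a$. For $a<c$,
$$z_a'=(1-\omega)t_a+\frac{n_a-(1-\omega)|t_a|}m\,\mathbf 1,\qquad 0\le n_a-|t_a|\le m/s^2 .$$
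So $z_a'\ge0$ for $a<c$, and
$$\sum_{a<c}z'_{ia}\le1-\omega+\omega(1-1/c)+c/s^2=1 .$$
Thus $Z'$ is a soft partition.

For $a<c$ we have $\|t_a-z_a\|^2\le n_a/s^2$. The entries of $t_c-z_c$ lie in $[0,c/s^2]$ and sum to at most $m\le cn_c$, so $\|t_c-z_c\|^2\le c^2n_c/s^2$. Since $HKH=K$ and $\|z_a\|^2\le n_a$,
$$f(z_a')=(1-\omega)^2\,\frac{t_a^\top Kt_a}{n_a}\ge(1-\omega)^2\Big(f(z_a)-\frac{2\|t_a-z_a\|}{\sqrt{n_a}}\Big).$$
The matrix $YY^\top$ is symmetric and stochastic, so $\mathcal D_K(Z)\le\operatorname{tr}K\le1$. Summing over $a$, these two steps lose at most $4c/s+2\omega\le6c/s$.

**Steps 5 and 6.** Step 5 produces a hard assignment with mean $Z'$, so by convexity it loses nothing in expectation. Step 6 only enlarges the projector $L$. This proves the first part of (8).

### B.3 Distance between the Clusterings

**Steps 3 and 4.** Suppose both runs draw the same $\mathcal J$ and the same candidate, so that they share $n$. Put
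$$\beta=\sum_{a<c}|t_a-\tilde t_a|/n_a,\qquad w_{ia}=\max\{z_{ia},\tilde z_{ia}\}.$$
The second derivative of $z^{3/2}$ is $\frac34z^{-1/2}$. Omitting terms with $w_{ia}=0$, we get
$$G_n(Y,\tilde Y)\ge\frac3{16}\sum_{a<c}\sum_i\frac{(z_{ia}-\tilde z_{ia})^2}{n_a\sqrt{w_{ia}}}.$$
Only entries with $w_{ia}>s^{-2}$ contribute to $\beta$. For these, $\sqrt{w_{ia}}\le s(z_{ia}+\tilde z_{ia})$, so the sum of $\sqrt{w_{ia}}/n_a$ over them is at most $2cs$. Cauchy-Schwarz gives $\beta^2\le11\,cs\,G_n(Y,\tilde Y)$. By Lemma 2(b), conditionally on any common value of $\mathcal J$,
$$\mathbb E[\mathbf 1_{\iota=\tilde\iota}\,\beta]\le\sqrt{11c/8}\;\Gamma. \tag{10}$$
Also $|z'_a-\tilde z'_a|\le2|t_a-\tilde t_a|$, because $|Hv|\le2|v|$.

**Step 5.** For the sets produced in this step, define
$$J=\sum_a\frac{|C_a\triangle\tilde C_a|}{|C_a\cup\tilde C_a|},\qquad\text{with }0/0=0.$$
Point $i$ lies in $C_a\triangle\tilde C_a$ only if $V_i$ falls between corresponding endpoints of the two intervals for label $a$. As the sizes are sorted,
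$$\sum_i\Pr[i\in C_a\triangle\tilde C_a]\le2\sum_{b\le\min\{a,c-1\}}|z'_b-\tilde z'_b|\le4n_a\beta .$$
When $i\in C_a\triangle\tilde C_a$, we have $|C_a\cup\tilde C_a|\ge1+X$, where $X=|C_a\setminus\{i\}|$ is independent of $V_i$. It is a sum of independent Bernoulli variables with mean $x\ge n_a-1$. For $n_a>0$ we thus have
$$\mathbb E\frac1{1+X}=\int_0^1\mathbb E\,u^X\,du\le\int_0^1e^{-x(1-u)}\,du\le\frac2{1+x}\le\frac2{n_a}.$$
If $n_a=0$, both sets are empty. Averaging over the $V_i$ gives
$$\mathbb E_V\,J\le8c\beta. \tag{11}$$

**Step 6.** Let $L_j$ be the projector after the points $1,\dots,j$ have been isolated. We first claim that $\|L_0-\tilde L_0\|_F^2\le4J$. Write
$$\|L_0-\tilde L_0\|_F^2=\operatorname{rank}L_0+\operatorname{rank}\tilde L_0-2\sum_{a,b}\frac{|C_a\cap\tilde C_b|^2}{|C_a||\tilde C_b|},$$
where the sum is over nonempty sets, and drop the terms with $a\ne b$. A label used by exactly one run contributes 1, as it does to $J$. A label used by both contributes at most $2(1-\rho^2)\le4(1-\rho)$, where $\rho=|C_a\cap\tilde C_a|/|C_a\cup\tilde C_a|$. This proves the claim.

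Each isolation adds at most one cluster, and there are at least $c$ clusters after $c-1$ isolations. So the runs stop at indices $j,\tilde\jmath\le c-1$, say with $j\le\tilde\jmath$. Deleting $j$ points from $C_a\cup\tilde C_a$ either empties it or divides its size by at most $c$. Applying the claim to the remaining points gives $\|L_j-\tilde L_j\|_F^2\le4cJ$. Since $\tilde L_{\tilde\jmath}-\tilde L_j$ is a projector,
$$\|\tilde L_{\tilde\jmath}-\tilde L_j\|_F^2=c-\operatorname{rank}\tilde L_j=\operatorname{rank}L_j-\operatorname{rank}\tilde L_j\le\|L_j-\tilde L_j\|_F^2 .$$
The triangle inequality now gives $\epsilon\le16cJ$.

If the runs disagree on $\mathcal J$ or on the candidate, we use $\epsilon\le2c$. Combining (9), (10), (11) and Lemma 2(b),
$$\mathbb E\,\epsilon\le2c(7\Gamma+\Gamma)+128c^2\sqrt{11c/8}\;\Gamma\le160c^{5/2}\Gamma .$$
This proves (8), and hence (5) when $q\le\log s$.

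### B.4 Large Exponents

If $q>\log s$, run Algorithm 1 with exponent $q_0=\log s\ge2$ on
$$K'=K-B/s,\qquad B=K(K+I/s)^{-1}.$$
Here $K'\in\mathcal K_1$, $0\preceq B\preceq I$ and $\operatorname{tr}B\le s$. Passing to $K'$ lowers the dependence of each clustering by an amount in $[0,c/s]$. The slack is therefore at most $20c/s\le\tau$.

The resolvent identity gives $(B-\tilde B)/s=(I-B)\Delta(I-\tilde B)$. Thus
$$K'-\tilde K'=B\Delta+(I-B)\Delta\tilde B,\qquad\|K'-\tilde K'\|_{q_0}\le2s^{1/q_0}\|\Delta\|_\infty\le2e\|\Delta\|_q .$$
In both ranges of $q$, (8) yields $\mathbb E\,\epsilon\le320e\,c^3s^{3/2}\sqrt\ell\,\|\Delta\|_q$. Since $320e\cdot21^{3/2}<10^5$, this proves (5). ∎

## C Proof of Theorem 2

We build kernels whose good clusterings are approximate codewords of an expander code (Sipser & Spielman, 1996). Such words are known to form well separated groups (see Anshu et al., 2023), and gaps of this kind are a known obstacle to stable algorithms (Gamarnik, 2021). Yoshida & Zhang (2026) use locally testable codes to prove sensitivity lower bounds for constraint satisfaction. Here isoperimetry on the cube turns the separation into the rate.

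### C.1 The Code

Let $d$ be a multiple of 6. Take five independent uniformly random partitions of $\{1,\dots,d\}$ into blocks of size six, and call the $5d/6$ blocks *checks*.

Fix a set of size $j\le d/10$ and place its elements one at a time in each partition. Each of the $5j$ placements lands in an already occupied block with conditional probability at most $10j/d$. The probability that some set of size $j$ meets at most $15j/4$ checks is therefore at most
$$(ed/j)^j\,2^{5j}\,(10j/d)^{5j/4}=\big(32e\,10^{5/4}(j/d)^{1/4}\big)^j .$$
For a small absolute constant $\kappa\le1/100$, this is at most $3^{-j}$ whenever $j\le\kappa d$. These bounds sum to less than 1, so we can fix partitions for which none of the events occurs. Counting incidences, a set of size $j\le\kappa d$ then meets at least $2\cdot15j/4-5j\ge j$ checks in exactly one element.

A vector $y\in\{\pm1\}^d$ *violates* a check if its product over the check is $-1$. The vectors with no violation form a binary linear code of dimension at least $r=d/6$. Fix $r$ *information coordinates* on which codewords take all $2^r$ patterns.

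Call $y$ a *near-codeword* if it violates at most $\kappa d/16$ checks. Let $\rho(y,y')$ be the smaller of the Hamming distances from $y$ to $y'$ and to $-y'$. Changing all signs preserves the violations. A check containing exactly one position where two vectors differ is violated by one of them. Hence, for near-codewords,
$$\rho(y,y')\le\kappa d\quad\Longrightarrow\quad\rho(y,y')\le\kappa d/8. \tag{12}$$
So $\rho\le\kappa d$ is an equivalence relation on near-codewords. We call its classes *groups*.

### C.2 The Kernels

Add three auxiliary coordinates for each check, giving $N=7d/2=21r$ coordinates in all. Let $\Xi$ have one row per check, with entries $1$ on its six elements and $-2$ on its three auxiliary coordinates. The incidence matrix of the checks has row sums 6 and column sums 5, so $\|\Xi\|_\infty^2\le30+12=42$.

The six signs of a satisfied check sum to $\pm2$ or $\pm6$. Every codeword therefore extends to some $v\in\{\pm1\}^N$ with $\Xi v=0$. The signs of a violated check sum to $0$ or $\pm4$. Its entry of $\Xi v$ thus has absolute value at least 2 for every choice of auxiliary signs.

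Set $\zeta=\kappa/1000$ and $\lambda=8\tau/\zeta$. Let $d$ be the largest multiple of 6 with $32\lambda d\le T$. If $C_0$ is large enough, then
$$d\ge c^2,\qquad r\ge64/\zeta^2,\qquad d\ge T/(64\lambda).$$

The sample consists of points $(i,+)$ and $(i,-)$ for $i\le N$, together with $c-2$ outliers. Thus $m\le8d$. Let $F$ be the isometry $e_i\mapsto(e_{i,+}-e_{i,-})/\sqrt2$, and let $O$ be the coordinate projector onto the outliers. For $\theta\in\{\pm1\}^r$, placed on the information coordinates and padded with zeros, define
$$Q_\theta=5I-\frac{\Xi^\top\Xi}{42}+\frac{\theta\theta^\top}r,\qquad K_\theta=\lambda H\big(FQ_\theta F^\top+12c\,O\big)H .$$
Then $4I\preceq Q_\theta\preceq6I$, and $\operatorname{tr}K_\theta+\lambda\le\lambda(5N+2+12c^2)\le T$.

### C.3 Good Clusterings

Since $HLH=L-\mathbf 1\mathbf 1^\top/m$, the dependence divided by $\lambda$ equals
$$\operatorname{tr}(FQ_\theta F^\top L)+12c\,\big(\operatorname{tr}(OL)-(c-2)\big) \tag{13}$$
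up to a constant independent of the clustering. If some outlier is not a singleton, (13) is at most $6c-12c/2=0$.

Otherwise the remaining $2N$ points form two clusters. Call one of them $S$, and put $v=\sqrt2F^\top\mathbf 1_S\in\{0,\pm1\}^N$. Let $u$ be the fraction of zeros in $v$. Both clusters have at least $\|v\|^2=(1-u)N$ points. For $v\ne0$, let $\varphi=v^\top Q_\theta v/\|v\|^2\ge4$. Then (13) equals
$$\frac{N\,v^\top Q_\theta v}{|S|(2N-|S|)}\le\frac\varphi{1+u}\le\varphi-2u .$$
Because $\langle\theta,v\rangle^2/(r\|v\|^2)\le1$, this ratio is at most $\langle\theta,v\rangle^2/(rN)+u$. So (13) is at most
$$5+\frac1{21}-\Big[u+\frac{\|\Xi v\|^2}{42N}+\frac1{21}\Big(1-\frac{\langle\theta,v\rangle^2}{r^2}\Big)\Big]. \tag{14}$$
This also holds for $v=0$, where (13) is zero. An extended codeword with information pattern $\theta$ attains $5+1/21$, which is therefore the maximum.

Call a clustering *good for $\theta$* if its dependence under $K_\theta$ is within $\zeta\lambda$ of the maximum. Its outliers are then singletons, and the bracket in (14) is at most $\zeta$. Define its *word* $y\in\{\pm1\}^d$, up to sign, by $y_i=1$ exactly when $(i,+)\in S$. Note that $y_i=v_i$ whenever $v_i\ne0$. The word has two properties.

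- It is a near-codeword. At most $5\zeta N$ checks involve a zero of $v$, and at most $42\zeta N/4$ of the others are violated. The total is below $\kappa d/16$.
- It differs from $\theta$ or from $-\theta$ in at most $21\zeta r$ information coordinates, because $|\langle\theta,v\rangle|\ge(1-21\zeta)r$.

Fix a group and a representative $y^0$. Suppose the group contains the word of a clustering that is good for $\theta$. By (12), $\theta$ lies within $21\zeta r+\kappa d/8\le r/100$ of the information pattern of $y^0$ or $-y^0$. By the entropy bound for Hamming balls, there are at most $2\cdot2^{0.09r}\le2^{r/2}$ such $\theta$.

### C.4 Forcing a Change

Choose $\theta$ uniformly at random, and obtain $\theta'$ by flipping one uniformly random coordinate. Run the rule on $K_\theta$ and $K_{\theta'}$. By Markov's inequality, each output fails to be good with probability at most $\tau/(\zeta\lambda)=1/8$.

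The edge-isoperimetric inequality (Harper, 1964) states that a subset $\mathcal A$ of the cube spans at most $\frac12|\mathcal A|\log_2|\mathcal A|$ edges. For a fixed seed, sort the $\theta$ with good output by the group of the output's word. This gives disjoint sets of size at most $2^{r/2}$, which together span at most half of all edges. With probability at least $1/4$, the two outputs are therefore good and lie in different groups. Fix an edge $(\theta,\theta')$ for which this has probability at least $1/4$ over the seed.

Let $\mu(P,P')$ be the number of ordered pairs of points that share a cluster in exactly one of $P$ and $P'$, divided by $m^2$. This is a metric. Each such pair changes an entry of $L$ by at least $1/m$, so $\mu\le\epsilon$. Words in different groups have $\kappa d<\rho\le d/2$, which gives
$$\mu\ge2\rho(d-\rho)/m^2\ge\kappa/64 .$$
On our edge, then, $\mathbb E\,\mu\ge\kappa/256$.

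Write $K_\theta-K_{\theta'}=\Delta_+-\Delta_-$ by its spectral decomposition. The matrices $\Delta_\pm$ are centered, positive semidefinite and of rank one, with common trace
$$\xi_0=\lambda\sqrt{1-(1-2/r)^2}\le2\lambda/\sqrt r=O\big(\tau^{3/2}/\sqrt T\big).$$
The path from $K_\theta$ to $K_\theta+\Delta_-=K_{\theta'}+\Delta_+$ and on to $K_{\theta'}$ stays in $\mathcal K_T$. Cut each of its two legs into $\lceil\xi_0/\xi\rceil$ equal steps. Suitably oriented, each step is positive semidefinite, of rank one, and of trace at most $\xi$. By the triangle inequality for $\mu$, some step has
$$\mathbb E\,\epsilon\ge\frac\kappa{512\lceil\xi_0/\xi\rceil}\ge\frac\kappa{1024}\min\{1,\xi/\xi_0\}.$$
This proves the first assertion.

Now let the rule be deterministic. Every matrix $K$ on the path has $\|K-K_\theta\|_1\le2\xi_0$, so the values $\operatorname{tr}((K-K_\theta)L)$ over all projectors $L$ lie in an interval of length $2\xi_0$. The output at $K$ therefore loses at most
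$$\tau+2\xi_0\le\zeta\lambda/8+\zeta\lambda/2$$
under $K_\theta$, and is good for $\theta$. The outputs at the two ends of the path lie in different groups. Hence the group changes in some step, and that step has $\epsilon\ge\kappa/64$. ∎

## D Proof of Theorem 3

Scale so that $T=1$, and let $s=\lceil8c/\tau\rceil\le9c/\tau$. Run SELECT with the single set $\mathcal Y=\{Z/\sqrt m: Z\text{ a soft partition}\}$ and with $\psi(Y)=c\|Y\|_F^2$. Its requirements hold because $\|Y\|_F^2\le1$ and $\operatorname{tr}(YAY^\top)\le1$.

Draw the label of each point from its row of $Z$, using independent parts of the seed. The objective $m^{-1}\|K^{1/2}\Pi A^{1/2}\|_F^2$ is convex in $\Pi$. Jensen's inequality and Lemma 2(a) therefore bound the expected loss by $8c/s\le\tau$.

By Lemma 1, given $Z$ and $\tilde Z$, the expected fraction of changed labels is at most
$$\frac1m\sum_{i,a}|z_{ia}-\tilde z_{ia}|\le\sqrt c\,\|Y-\tilde Y\|_F=\sqrt{2G(Y,\tilde Y)} .$$
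By Lemma 2(b), its overall expectation is at most
$$\Gamma+\frac{\Gamma}{2\sqrt s}\le\tfrac32\Gamma\le41c^2\sqrt q\,\tau^{-3/2}\|\Delta\|_q .\qquad∎$$
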